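\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IRD}{\mathrm{IRD}}
\newcommand{\EIRD}{\mathrm{EIRD}}

\begin{document}

\title{Online Recommendations for Agents with Long Memory Horizons\\ via Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of repeatedly offering $k$ out of $n$ items to an agent whose unknown preferences depend on a discounted memory of past choices, with adversarial rewards and bandit feedback. For $(\lambda,L)$-smooth preferences and a memory horizon of at least $T^c$, \citet{AB23} showed that an efficient algorithm has regret $\tilde O((n/\lambda)^{3/2}L^{1/4}T^{1-c/4})$ against the \textit{everywhere instantaneously realizable distributions} (the ``EIRD set''). We give a short proof of this theorem, with a better dependence on $n$ and $\lambda$. Our algorithm restarts on a fixed schedule, estimates the agent's scores, and runs exponential weights directly over menus. Each menu uses its total estimated score as its learning rate. This makes the weights factor over items, so a round takes $O(nk)$ arithmetic operations. The proof needs no description of the realizable distributions beyond their definition, and the only result it quotes is the Azuma--Hoeffding inequality.
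\end{abstract}

\section{Introduction}

A recommender controls which options a user sees, but the user makes the final choice, and that choice may alter what they want later. \citet{AB22} modeled this feedback as a bandit problem over menus. They proposed measuring regret against the $\EIRD$ set, which contains the item distributions that can be induced whatever the agent remembers. The main theorem of \citet[Theorem 2]{AB23} for this benchmark says that it is efficiently attainable for any smooth preference model, provided that the agent's memory is long.

Their proof optimizes over item distributions. It must therefore determine which distributions are realizable and convert them back into menus, which is done by a characterization through ``menu times'' and a greedy decomposition. The feasible set is discovered gradually and only approximately. This calls for gradient descent over contracting domains, a bandit algorithm with deferred gradients which tolerates perturbations, and a lemma turning score errors into perturbation bounds. Scores are relearned whenever memory has moved too far, with a burn-in period and a separate analysis for horizons above $T^{3/4}$.

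We avoid these steps by optimizing over menus. By definition, a point of $\EIRD$ is an average of the choice distributions that menus induce \textit{at the current memory vector}. Over a block of rounds in which preferences barely move, it is thus enough to compete with the best single menu, and nothing has to be carried from one block to the next. The remaining difficulty is that there are $\binom nk$ menus. A menu's expected reward is a ratio of two sums over its items, so ordinary exponential weights do not factor. We take the denominator of this ratio as the menu's learning rate. The denominator then cancels, and the algorithm needs only one weight per item.

\subsection{Setting}

Over $T$ rounds, the recommender offers menus of $k$ items. The agent picks from each menu with probability proportional to hidden \textit{scores} in $[\lambda,1]$. These scores are $L$-Lipschitz functions of a $\gamma$-discounted average of earlier picks. The recommender sees the picked item and its reward, and nothing else.

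\subsection{Our Results}

In Section~\ref{sec:main} we show that, for $\lambda\ge k/n$ and $\gamma\ge 1-T^{-c}$ with $c\in(0,1]$, our algorithm has regret
\begin{align}\label{eq:intro}
\tilde O\big(n^{3/4}(L/\lambda)^{1/4}\,T^{1-c/4}+nT^{2/3}\big)
\end{align}
against $\EIRD$. This includes uniform memory ($\gamma=1$), and it implies the bound $\tilde O((n/\lambda)^{3/2}L^{1/4}T^{1-c/4})$ of \citet{AB23}.\footnote{We have $T^{2/3}\le L^{1/4}T^{1-c/4}$ whenever $L\ge T^{-1/3}$, and so for all $L\ge1$, and for any fixed $L>0$ once $T$ is large. A convention of this kind is implicit in the original statement, whose bound vanishes at $L=0$ although the regret does not.} We do not need their normalization of the scores to a constant sum. Their separate results on scale-bounded preferences, hardness and short memory are not treated here.

The proof has three parts. Section~\ref{subsec:scores} estimates the scores within a block, Section~\ref{subsec:hedge} gives the exponential weights algorithm, and Section~\ref{subsec:eird} sums over blocks. Complete proofs are in the two short appendices.

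\subsection{Related Work}

\paragraph{Adaptive preferences}
The closest work is \citet{AB23}, which contains the only earlier proof of the theorem that we know of. We keep two of its ingredients and reprove them: memory moves slowly, and scores can be estimated by comparing each item with item~1. Its menu decomposition also weights menus by their total score. \citet{BPR24} treat adaptive recommendations within a framework for nonlinear control, whose general guarantees assume known dynamics or further regularity conditions.

\paragraph{Exponential weights}
Our loss estimates are those of EXP4 \citep{ACFS02}, with menus as experts. Giving each expert its own learning rate, and playing it in proportion to rate times weight, follows \citet{BM07} and \citet{GSE14}. Product weights are a standard route to efficiency \citep{TW03}, and the recursion we use to sample subsets is classical \citep{CDL94}. Our contribution is the choice of rates which makes these tools fit together for menus. Restarting on a schedule set by the total drift is as in \citet{BGZ14}.

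\paragraph{Multinomial logit bandits}
For fixed scores, the agent follows the multinomial logit model. Clearing the denominator is the usual way to optimize a menu offline in this model \citep{Meg79,RSS10}. \citet{FGG23} study drifting scores with fixed and known rewards. \citet{CHW21} show that, with fully adversarial scores, regret against the best menu scales as $\sqrt{n^kT}$ for fixed $k$.

\section{Preliminaries}

We write $\Delta(n)$ for the set of distributions on $[n]$, and assume $2\le k<n$ and $T\ge2$. A \textit{menu} $K$ is a $k$-element subset of $[n]$. For $a\in\mathbb R^n$ let $a(K)=\sum_{i\in K}a_i$. If $a$ is positive, $p(K,a)\in\Delta(n)$ is the distribution with $p(i;K,a)=a_i/a(K)$ for $i\in K$, and $p(i;K,a)=0$ otherwise.

\subsection{Interaction Model}

We use the model of \citet{AB23}. A \textit{preference model} $M:\Delta(n)\to(0,1]^n$ and reward vectors $r_1,\dots,r_T\in[0,1]^n$ are fixed in advance and hidden. In round $t$ the agent has a \textit{memory vector} $v_t\in\Delta(n)$ and scores $s_t=M(v_t)$. The recommender offers a menu $K_t$, the agent picks $i_t\sim p(K_t,s_t)$, and the recommender observes $i_t$ and $r_t(i_t)$. The \textit{regret} against $x^*\in\Delta(n)$ on a set of rounds $I$ is
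\begin{align*}
\E\sum_{t\in I}\big(\langle r_t,x^*\rangle-r_t(i_t)\big)=\E\sum_{t\in I}\big(\ell_t(i_t)-\langle \ell_t,x^*\rangle\big),
\qquad\text{where } \ell_t(i)=1-r_t(i).
\end{align*}

\subsection{Realizable Distributions}

Randomizing over menus at memory $v$ produces the \textit{instantaneously realizable distributions} $\IRD(v,M)$. The benchmark consists of those which are available at every $v$:
\begin{align*}
\IRD(v,M)=\operatorname{conv}\{p(K,M(v)) : K\text{ a menu}\},\qquad \EIRD(M)=\bigcap_{v\in\Delta(n)}\IRD(v,M).
\end{align*}

\subsection{Discounted Memory and Smooth Preferences}

\begin{definition}[Discounted Memory]
Memory is $\gamma$-discounted, for $\gamma\in[0,1]$, if $v_1$ is arbitrary and $v_{t+1}$ is the average of the point masses $e_{i_1},\dots,e_{i_t}$ with weights proportional to $\gamma^{t-1},\dots,\gamma,1$.
\end{definition}

\begin{definition}[Smoothness]
The model $M$ is $(\lambda,L)$-smooth if $M(v)\in[\lambda,1]^n$ and $\|M(v)-M(v')\|_\infty\le L\|v-v'\|_1$ for all $v,v'\in\Delta(n)$.
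\end{definition}

Both properties are assumed from now on, and the recommender knows $T$, $\lambda$, $L$ and $\gamma$.

\section{Targeting EIRD with Restarts}\label{sec:main}

\subsection{Learning Scores via Ratios}\label{subsec:scores}

Choices depend only on ratios of scores, so we compare positive vectors in Hilbert's projective metric,
\begin{align*}
d(a,b)=\max_{i,j}\ \ln\frac{a_i/a_j}{b_i/b_j}.
\end{align*}
It is symmetric, obeys the triangle inequality, and is unchanged by rescaling either argument. Since $1/p(i;K,a)=\sum_{j\in K}a_j/a_i$ for $i\in K$, we have
\begin{align}\label{eq:ratio}
p(i;K,a)\le e^{d(a,b)}\,p(i;K,b)\qquad\text{for all $i$ and $K$}.
\end{align}

\begin{lemma}[Drift]\label{lem:drift}
Whatever the agent picks, $d(s_t,s_{t+1})\le\delta_t:=\frac{4L}{\lambda}\big(1-\gamma+\frac1t\big)$.
\end{lemma}

Thus any two score vectors within an interval of rounds $I$ are at distance at most $\delta(I):=\sum_{t\in I}\delta_t$, and one estimate can serve for all of $I$.

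The routine \texttt{Query}$(Q)$ produces such an estimate $F$ in $(n-1)Q$ rounds. It sets $F_1=1$. For each $i=2,\dots,n$, it offers a fixed menu containing $1$ and $i$ for $Q$ rounds and sets $F_i=N_i/N_1$, where $N_j$ counts the picks of $j$ in those rounds. If either count is zero, it sets $F_i=1$.

\begin{lemma}[Estimation]\label{lem:query}
Let $\epsilon\in(0,\frac12]$ and $Q\ge\big(\frac{k}{\lambda\epsilon}\big)^2\ln(nT)$, and run \textup{\texttt{Query}}$(Q)$ in the first rounds of an interval $I$. There is an event of probability at least $1-1/T$, determined by the end of the queries, on which $d(F,s_t)\le6\epsilon+2\delta(I)$ for all $t\in I$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:omitted}.

\subsection{An Exponential Weights Algorithm for Menus}\label{subsec:hedge}

Given an estimate $F$, Menu Hedge maintains one number $\theta_i$ per item. The update is chosen so that $\theta(K)$ equals $F(K)$ times the estimated regret against the menu $K$. In other words, $K$ is an expert with learning rate $F(K)$.

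\begin{algorithm}[h]
\caption{Menu Hedge}\label{alg:hedge}
\begin{algorithmic}
\STATE Input: a positive vector $F$ and a parameter $\eta\in(0,1]$
\STATE Rescale $F$ so that $\max_iF_i=\eta/k$, and set $\theta_1=\mathbf 0\in\mathbb R^n$
\FOR{$t=1,2,\dots$}
\STATE Let $q_t(K)\propto F(K)\,e^{\theta_t(K)}$ be a distribution over menus, and let $x_t=\sum_Kq_t(K)\,p(K,F)$
\STATE Offer $K_t\sim q_t$, and observe $i_t$ and $\ell_t(i_t)$
\STATE Set $\theta_{t+1,i}=\theta_{t,i}+F_i\,\ell_t(i_t)\Big(1-\dfrac{\mathbf 1(i=i_t)}{x_t(i_t)}\Big)$ for each item $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hedge}
Fix any history and run Menu Hedge for the next $m$ rounds. Suppose that $d(F,s_t)\le\rho$ holds with probability one in each of them. Then the regret on these rounds against any $x^*\in\EIRD(M)$ is at most
\begin{align*}
2\rho m+\frac1\lambda\Big(\frac{k\ln n}{\eta}+\eta nm\Big).
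\end{align*}
Each round can be implemented with $O(nk)$ arithmetic operations.
\end{theorem}

The proof, in Appendix~\ref{app:hedge}, follows the potential $\sum_Ke^{\theta_t(K)}$. Its growth is bounded for every sequence of picks. The agent's true choice probabilities enter only when we take expectations, and there \eqref{eq:ratio} suffices.

\subsection{Targeting EIRD}\label{subsec:eird}

Our algorithm alternates the two routines on a fixed schedule, and never looks at the memory vector. The schedule balances the cost of queries against the total drift, which we measure by
\begin{align*}
A=\frac{nk^2}{\lambda^2}\ln(nT)\qquad\text{and}\qquad V=\sum_{t=1}^T\delta_t\le\frac{4L}{\lambda}\big((1-\gamma)T+1+\ln T\big).
\end{align*}

\begin{theorem}\label{thm:main}
Let $M$ be $(\lambda,L)$-smooth and let memory be $\gamma$-discounted. Algorithm~\ref{alg:main} uses $O(nk)$ arithmetic operations per round, and for every $x^*\in\EIRD(M)$,
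\begin{align*}
\sum_{t=1}^T\langle r_t,x^*\rangle-\E\sum_{t=1}^Tr_t(i_t)\le28\big((AV)^{1/4}\,T^{3/4}+A^{1/3}\,T^{2/3}\big).
\end{align*}
In particular, the bound \eqref{eq:intro} holds when $\lambda\ge k/n$ and $\gamma\ge1-T^{-c}$ with $c\in(0,1]$.
\end{theorem}

\begin{algorithm}[h]
\caption{(Targeting EIRD with Restarts).}\label{alg:main}
\begin{algorithmic}
\STATE Let $\epsilon=(AV/T)^{1/4}+(A/T)^{1/3}$; if $\epsilon>1/2$, offer arbitrary menus throughout
\STATE Let $Q=\lceil A/(n\epsilon^2)\rceil$, $B=\lceil A/\epsilon^3\rceil$ and $\eta=\lambda\epsilon/n$
\FOR{each block of $B$ consecutive rounds, stopping after round $T$}
\STATE Run \texttt{Query}$(Q)$ to obtain $F$
\STATE Run a new copy of Menu Hedge with $F$ and $\eta$ until the block ends
\ENDFOR
\end{algorithmic}
\end{algorithm}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Each block $I$ pays $O(\epsilon B+B\delta(I))$, however large $\delta(I)$ is. For this reason the early rounds, in which memory moves quickly, need no special treatment, and one calculation covers every $c$.

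\appendix

\section{Analysis for Menu Hedge}\label{app:hedge}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
Number the rounds of the run $1,\dots,m$. The scores $s=s_1$ are determined by the fixed history. As $F_i/F_j\ge e^{-\rho}\lambda$ for all $i,j$, after rescaling we have $e^{-\rho}\lambda\eta\le F(K)\le\eta$ for every menu.

\medskip\noindent\textbf{Potential.}
Summing the update over $i\in K$ gives
\begin{align*}
\theta_{t+1}(K)=\theta_t(K)+F(K)\,g_t(K),\qquad\text{where }
g_t(K)=\ell_t(i_t)\Big(1-\frac{p(i_t;K,F)}{x_t(i_t)}\Big)\le1.
\end{align*}
Hold $i_t$ fixed and draw $K\sim q_t$. Then $p(i_t;K,F)$ lies in $[0,1]$ and has mean $x_t(i_t)$, so its variance is at most $x_t(i_t)$. Hence
\begin{align*}
\sum_Kq_t(K)\,g_t(K)=0\qquad\text{and}\qquad\sum_Kq_t(K)\,g_t(K)^2\le\frac1{x_t(i_t)}.
\end{align*}
Let $\Phi_t=\sum_Ke^{\theta_t(K)}$, and let $Z_t=\sum_KF(K)e^{\theta_t(K)}\le\eta\Phi_t$ be the normalizing constant of $q_t$. Using $e^u\le1+u+u^2$ for $u\le1$,
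\begin{align*}
\Phi_{t+1}-\Phi_t\le Z_t\sum_Kq_t(K)\big(g_t(K)+\eta\,g_t(K)^2\big)\le\frac{\eta^2}{x_t(i_t)}\,\Phi_t.
\end{align*}
Since $\Phi_1\le n^k$, every menu $K$ satisfies
\begin{align}\label{eq:potential}
F(K)\sum_{t=1}^mg_t(K)=\theta_{m+1}(K)\le\ln\Phi_{m+1}\le k\ln n+\eta^2\sum_{t=1}^m\frac1{x_t(i_t)}.
\end{align}

\medskip\noindent\textbf{Regret bound.}
Given the past, the agent picks $i$ in round $t$ with probability $\sum_Kq_t(K)p(i;K,s_t)$, which is at most $e^\rho x_t(i)$ by \eqref{eq:ratio}. Therefore $\E[1/x_t(i_t)]\le e^\rho n$, and by \eqref{eq:ratio} again,
\begin{align*}
\E\,g_t(K)\ge\E\,\ell_t(i_t)-e^{\rho}\langle\ell_t,p(K,F)\rangle\ge\E\,\ell_t(i_t)-e^{2\rho}\langle\ell_t,p(K,s)\rangle.
\end{align*}
Take expectations in \eqref{eq:potential} and divide by $e^{2\rho}F(K)\ge e^\rho\lambda\eta$ to get
\begin{align*}
e^{-2\rho}\,\E\sum_{t=1}^m\ell_t(i_t)-\sum_{t=1}^m\langle\ell_t,p(K,s)\rangle\le\frac1\lambda\Big(\frac{k\ln n}\eta+\eta nm\Big).
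\end{align*}
Removing the factor $e^{-2\rho}\ge1-2\rho$ raises the left side by at most $2\rho m$. By the definition of $\EIRD$, $x^*$ is a convex combination of the vectors $p(K,s)$. Averaging over $K$ with its coefficients gives the stated bound.

\medskip\noindent\textbf{Running time.}
Let $w_j=e^{\theta_{t,j}}$, and let $H_h(S)$ be the sum of $\prod_{j\in U}w_j$ over the $h$-element subsets $U\subseteq S$. For $i\in K$, the joint probability $q_t(K)p(i;K,F)$ equals $F_i\prod_{j\in K}w_j/Z_t$. Thus $x_t(i)\propto F_iw_iH_{k-1}([n]\setminus\{i\})$. Moreover, we can sample from $q_t$ by drawing $i\sim x_t$ and then adding $k-1$ other items with probability proportional to the product of their weights.

The recursion $H_h(S)=H_h(S\setminus\{j\})+w_jH_{h-1}(S\setminus\{j\})$ tabulates $H_0,\dots,H_{k-1}$ on all prefixes and suffixes of a list of items in $O(nk)$ operations. Each $H_{k-1}([n]\setminus\{i\})$ is a $k$-term convolution of the values for one prefix and one suffix of $[n]$, which gives $x_t$. To add the other items, scan $[n]\setminus\{i\}$ in order. With $h\ge1$ places open and the suffix $S$ remaining, include the first item $j$ of $S$ with probability $w_jH_{h-1}(S\setminus\{j\})/H_h(S)$.
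\end{proof}

\section{Omitted Proofs for Section~\ref{sec:main}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
Let $S_t=1+\gamma+\dots+\gamma^{t-1}$, so that $v_{t+1}-v_t=(e_{i_t}-v_t)/S_t$. From $1=(1-\gamma)S_t+\gamma^t$ and $\gamma^t\le S_t/t$ we get $1/S_t\le1-\gamma+1/t$. Each score is at least $\lambda$ and changes by at most $2L/S_t$, so its logarithm changes by at most $2L/(\lambda S_t)\le\delta_t/2$. The logarithm of a ratio of two scores then changes by at most $\delta_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:query}}

\begin{proof}
We use the Azuma--Hoeffding inequality \citep[Appendix A]{CBL06}: a sum of $Q$ martingale differences, each confined to an interval of length $1$ determined by the past, exceeds $z$ in absolute value with probability at most $2e^{-2z^2/Q}$.

Consider the $Q$ rounds $u$ spent on item $i$, with menu $K$. For $j\in\{1,i\}$ let $P_j=\sum_up(j;K,s_u)$, which is at least $\lambda Q/k$. Taking $z=\epsilon\lambda Q/k$ shows that $|N_j-P_j|\le\epsilon P_j$ except with probability $2/(nT)^2$. So all $2(n-1)$ of these bounds hold except with probability $4/(nT^2)\le1/T$.

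On this event, $F_i$ is within a factor $\frac{1+\epsilon}{1-\epsilon}\le e^{3\epsilon}$ of $P_i/P_1$. In turn, $P_i/P_1$ is a weighted average of the ratios $s_{u,i}/s_{u,1}$. By Lemma~\ref{lem:drift}, each of these is within a factor $e^{\delta(I)}$ of $s_{t,i}/s_{t,1}$, for every $t\in I$. Hence
\begin{align*}
\big|\ln F_i-\ln(s_{t,i}/s_{t,1})\big|\le3\epsilon+\delta(I)\qquad\text{for all } i\in[n],\ t\in I,
\end{align*}
and comparing any two items gives $d(F,s_t)\le6\epsilon+2\delta(I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The running time follows from Theorem~\ref{thm:hedge}. We must show that the regret is at most $28\epsilon T$. This is trivial if $\epsilon>1/2$, so assume $\epsilon\le1/2$ and fix a block $I$.

The queries cost at most $nQ\le2A/\epsilon^2$, even if they are cut short by round $T$. If they finish, failure of the event in Lemma~\ref{lem:query} costs at most $|I|/T$ in expectation. On that event, condition on the history at the end of the queries and apply Theorem~\ref{thm:hedge} with $\rho=6\epsilon+2\delta(I)$. Since $k\ln n/(\lambda\eta)\le A/\epsilon^2$ and $\eta n/\lambda=\epsilon$, the regret on $I$ is at most
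\begin{align*}
\frac{3A}{\epsilon^2}+13\epsilon|I|+4B\,\delta(I)+\frac{|I|}T.
\end{align*}
There are at most $T/B+1$ blocks, and $A/\epsilon^3\le B\le2A/\epsilon^3$. The total regret is therefore at most
\begin{align*}
16\epsilon T+\frac{3A}{\epsilon^2}+\frac{8AV}{\epsilon^3}+1\le28\epsilon T,
\end{align*}
because our choice of $\epsilon$ gives $1\le A/\epsilon^2\le\epsilon T$ and $AV/\epsilon^3\le\epsilon T$.

Finally, $\lambda\ge k/n$ gives $A\le n^3\ln(nT)$, and $\gamma\ge1-T^{-c}$ gives $V\le\frac{4L}\lambda T^{1-c}(2+\ln T)$. Substituting these yields \eqref{eq:intro}.
\end{proof}

\end{document}
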